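# Direct Sum Envelopes via Within-Group Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Groupwise dimension reduction rests on a theorem of Guo, Li, Lu and Li (2015): if a random matrix has its columns in the central subspace, then its direct sum envelope lies in the groupwise central subspace. In this article we give a short, self-contained proof under the same assumption, that sufficient subspaces are closed under pairwise intersection. We observe that the envelope is the solution set of the within-group linear equations that the matrix satisfies almost surely. This one observation yields the existence of both subspaces, the inclusion, and the exact condition for equality, without using moments. The published equality condition is sufficient but, read literally, not necessary. We give a counterexample, and prove the equivalence with the condition restricted to subspaces that conform to the groups.

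**Keywords:** Central subspace; Direct sum envelope; Exhaustiveness; Groupwise dimension reduction; Orthogonal complement

## 1 Introduction

The predictors in a regression often come in known groups. In the temperature reconstruction analyzed by Guo et al. (2015), for example, climate proxies are classified as tree rings, ice cores, lake sediments and so on. An index formed within one class is easier to interpret than an index that mixes them.

Sufficient dimension reduction (Li, 1991; Cook, 1998) replaces a predictor vector by its projection on the central subspace, with no loss of information about the response. Li, Li and Zhu (2010) developed a groupwise version for the conditional mean. Guo et al. (2015) treated the whole conditional distribution, by enclosing a conventional estimator in its direct sum envelope. Their main result, Theorem 1, relates this envelope to the groupwise central subspace.

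Most of the work behind that result lies in their Theorem 4, which shows that the two subspaces exist. Its proof imports a formula for the intersection of direct sums, verifies that two families of subspaces are π-systems, and reduces arbitrary intersections to finite ones. The equality case is then handled through a second moment matrix, whose finiteness is not among the hypotheses.

In this article we replace all of these steps by one elementary lemma, applied twice. The idea is to describe a subspace by its equations. A subspace respects the groups exactly when it can be defined by equations that each involve a single group. The smallest such subspace containing a random matrix is therefore found by imposing every such equation that the matrix satisfies. We obtain the inclusion and the "if" half of the equality statement as published. The "only if" half is false when read literally, so we prove it with "subspace" meaning a subspace that respects the groups.

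Several earlier works are close to ours. First, Li, Kim and Altman (2010) proved the analogous existence, inclusion and exhaustiveness results for Kronecker envelopes, using an intersection formula and a minimal dimension argument. They also characterized, through second moments, the vectors almost surely orthogonal to a random matrix. We use the minimal dimension argument only for the ordinary central subspace, as do Portier and Delyon (2011). Second, Cook, Li and Chiaromonte (2010, Section 2) expressed the envelope of a fixed subspace, relative to a symmetric matrix, as the sum of its projections on the eigenspaces. For a nonrandom matrix, our lemma is the dual of that formula, with groups in place of eigenspaces. Working in the dual form lets us treat a random matrix directly, without first converting it to a fixed subspace. Third, Liu, Chiaromonte and Li (2017) developed an explicit groupwise estimator based on ordinary least squares. We claim no novelty for explicit descriptions of envelopes as such. Our contribution is the shorter proof and the corrected equality statement.

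Section 2 sets out the definitions, and Section 3 presents the lemma and the main theorem. Section 4 deduces the least squares characterization of the envelope. Section 5 examines the published equality condition, and Section 6 concludes. The proofs are in the Appendix and invoke none of the results cited above.

## 2 Groupwise dimension reduction subspace

Let $Y$ be a response and $\mathbf X$ a random vector in $\mathbb R^p$. All named subspaces are nonrandom. We write $P_{\mathcal T}$ for the orthogonal projection on $\mathcal T$, and $A^\perp$ for the subspace of vectors orthogonal to every member of a set $A\subseteq\mathbb R^p$. The *smallest* member of a family of subspaces is one contained in all the others. It exists exactly when the intersection of the family belongs to the family.

Call $\mathcal T$ *sufficient* if $Y\perp\!\!\!\perp\mathbf X\mid P_{\mathcal T}\mathbf X$. We adopt the standing assumption of Guo et al. (2015).

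**Assumption 1.** *The intersection of two sufficient subspaces is sufficient.*

Under this assumption there is a subspace $\mathcal S_{Y|X}$, the *central subspace*, such that

$$\mathcal T\text{ is sufficient}\iff\mathcal T\supseteq\mathcal S_{Y|X}.\tag{1}$$

This fact is standard, and for completeness it is proved in the Appendix.

The groups are given by a fixed orthogonal decomposition $\mathbb R^p=\mathcal S_1\oplus\cdots\oplus\mathcal S_g$. A subspace is *conforming* if it has the form $\mathcal T=\mathcal T_1\oplus\cdots\oplus\mathcal T_g$ with $\mathcal T_\ell\subseteq\mathcal S_\ell$. In that case $P_{\mathcal T}\mathbf X$ and $(P_{\mathcal T_1}\mathbf X,\dots,P_{\mathcal T_g}\mathbf X)$ determine each other. Hence the groupwise dimension reduction subspaces of Guo et al. are the conforming sufficient subspaces.

**Definition 1.** The *groupwise central subspace* $\mathcal G=\mathcal S_{Y|X}(\mathcal S_1,\dots,\mathcal S_g)$ is the smallest conforming sufficient subspace.

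## 3 Direct sum envelope

Let $\mathbf U$ be a $p\times r$ random matrix, with column space $\operatorname{span}(\mathbf U)$.

**Definition 2.** The *direct sum envelope* $\mathcal E=\mathcal E^\oplus(\mathbf U|\mathcal S_1,\dots,\mathcal S_g)$ is the smallest conforming subspace that contains $\operatorname{span}(\mathbf U)$ almost surely.

We do not assume that $\mathcal G$ or $\mathcal E$ exists. Collect the within-group equations satisfied by $\mathbf U$ in the set

$$A(\mathbf U)=\{\mathbf a\in\mathcal S_1\cup\cdots\cup\mathcal S_g:\ \mathbf a^\top\mathbf U=\mathbf 0\text{ almost surely}\}.$$

**Lemma 1.** *The direct sum envelope of any random matrix $\mathbf U$ exists and equals $A(\mathbf U)^\perp$.*

By (1), Definition 1 is the special case of Definition 2 in which the matrix is the constant $P_{\mathcal S_{Y|X}}$. The main theorem thus reduces to comparing two sets of equations.

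**Theorem 1.** *Let Assumption 1 hold, and let $\operatorname{span}(\mathbf U)\subseteq\mathcal S_{Y|X}$ almost surely. Then $\mathcal E$ and $\mathcal G$ exist, and*

$$\mathcal E\subseteq\mathcal G.$$

*Furthermore, the following are equivalent:*

*(a) $\mathcal E=\mathcal G$;*

*(b) no proper conforming subspace of $\mathcal G$ contains $\operatorname{span}(\mathbf U)$ almost surely;*

*(c) every vector in $A(\mathbf U)$ is orthogonal to $\mathcal S_{Y|X}$.*

*In particular, $\mathcal E=\mathcal G$ under either of the following conditions:*

*(d) no proper subspace of $\mathcal G$ contains $\operatorname{span}(\mathbf U)$ almost surely;*

*(e) no proper subspace of $\mathcal S_{Y|X}$ contains $\operatorname{span}(\mathbf U)$ almost surely.*

Condition (d) is the one printed in Theorem 1 of Guo et al. as necessary and sufficient for equality. Condition (e), exhaustiveness, is the one used in their proof, which establishes sufficiency only. Section 5 shows that neither is necessary. The published equivalence becomes correct on inserting the word "conforming", which gives (b).

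## 4 Population-level objective function

The least squares characterization of the envelope, Theorem 2 of Guo et al., now follows by counting dimensions. The argument is the one that Li, Kim and Altman (2010, Theorem 3) gave for Kronecker envelopes. In this section the groups are consecutive coordinate blocks of sizes $p_1,\dots,p_g$, the symbol $\oplus$ between matrices forms a block diagonal matrix, and $\|\cdot\|$ is the Frobenius norm.

**Theorem 2.** *Let $\mathbf U$ be a square integrable function of a random vector $\mathbf W$, and let $\boldsymbol\Sigma$ be positive definite. Put $d_\ell=\dim(\mathcal E\cap\mathcal S_\ell)$ and $d=\sum_\ell d_\ell$. Then*

$$E\big\|\boldsymbol\Sigma^{1/2}\{\mathbf U-(\mathbf b_1\oplus\cdots\oplus\mathbf b_g)\mathbf f(\mathbf W)\}\big\|^2\tag{2}$$

*attains its minimum over $\mathbf b_\ell\in\mathbb R^{p_\ell\times d_\ell}$ and square integrable $d\times r$ matrices $\mathbf f(\mathbf W)$. Every minimizer satisfies $\operatorname{span}(\mathbf b_1\oplus\cdots\oplus\mathbf b_g)=\mathcal E$.*

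As in the published proof, the $d_\ell$ are the block dimensions of the envelope. They are those of $\mathcal G$ when $\mathcal E=\mathcal G$.

## 5 Special cases

We first show that the word "conforming" cannot be dropped from (b), even for sliced inverse regression with normal predictors.

**Example 1.** Let $X_1,X_2,\varepsilon$ be independent standard normal variables, with each predictor forming its own group. Set

$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=x_1+x_2+(x_1-x_2)^2,\qquad\mathbf U=E(\mathbf X|Y).$$

Suppose $\mathcal T$ is sufficient and $\mathbf v\perp\mathcal T$. Then $m(\mathbf X)=E(Y|\mathbf X)$ is almost surely a function of $P_{\mathcal T}\mathbf X$. So for each $t$ we have $m(\mathbf x+t\mathbf v)=m(\mathbf x)$ for almost all $\mathbf x$, and by continuity for all $\mathbf x$. Taking $\mathbf x=\mathbf 0$ gives $t(v_1+v_2)+t^2(v_1-v_2)^2=0$ for every $t$, whence $\mathbf v=\mathbf 0$. Thus $\mathbb R^2$ is the only sufficient subspace, Assumption 1 holds, and $\mathcal S_{Y|X}=\mathcal G=\mathbb R^2$.

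Exchanging $X_1$ and $X_2$ preserves the law of $(\mathbf X,Y)$, so $\mathbf U=h(Y)(1,1)^\top$ for some function $h$. Since $E\{Yh(Y)\}=E(YX_1)=1$, the variable $h(Y)$ is not almost surely zero. Hence $A(\mathbf U)=\{\mathbf 0\}$ and $\mathcal E=\mathbb R^2=\mathcal G$. Yet $\mathbf U$ lies on a fixed line, so (d) and (e) both fail.

The example also bears on the published proof of Theorem 2, which asserts that the coordinates of $\mathbf U$ in a basis of $\mathcal E$ have a nonsingular second moment matrix. Here that matrix is $2\times2$ of rank one. Our proof does not use this assertion.

The next result shows that the literal equivalence holds for all $\mathbf U$ only when at most one group matters.

**Proposition 1.** *Let Assumption 1 hold. Conditions (a) and (d) are equivalent for every $\mathbf U$ with $\operatorname{span}(\mathbf U)\subseteq\mathcal S_{Y|X}$ almost surely if and only if $\mathcal S_{Y|X}\subseteq\mathcal S_\ell$ for some $\ell$.*

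## 6 Discussion

We have derived the relation between the direct sum envelope and the groupwise central subspace from their defining equations. Assumption 1 enters only through (1), so Theorem 1 holds whenever the central subspace exists. Condition (c) also explains how an estimator can miss part of the central subspace and still recover the whole groupwise central subspace. An extra equation satisfied by $\mathbf U$ causes a loss only if it involves a single group. In Example 1 the extra equation is $U_1=U_2$, which involves both groups. These conclusions concern the population level, and we have not studied sample estimators.

## Appendix: proofs

### Proof of (1)

Since $\mathbb R^p$ is sufficient, there is a sufficient subspace $\mathcal S$ of least dimension. If $\mathcal T$ is sufficient, so is $\mathcal S\cap\mathcal T$, which forces $\mathcal S\subseteq\mathcal T$. Conversely, let $\mathcal S\subseteq\mathcal T$. For each measurable set $B$, the probability $\Pr(Y\in B|\mathbf X)=\Pr(Y\in B|P_{\mathcal S}\mathbf X)$ is a function of $P_{\mathcal T}\mathbf X$, so $\mathcal T$ is sufficient. Take $\mathcal S_{Y|X}=\mathcal S$. ∎

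### Proof of Lemma 1

The conforming subspaces are exactly the subspaces $A^\perp$ with $A\subseteq\mathcal S_1\cup\cdots\cup\mathcal S_g$. Indeed, for any sets $A_\ell\subseteq\mathcal S_\ell$,

$$(A_1\cup\cdots\cup A_g)^\perp=(\mathcal S_1\cap A_1^\perp)\oplus\cdots\oplus(\mathcal S_g\cap A_g^\perp),$$

and the $\ell$th summand can be any subspace of $\mathcal S_\ell$. Since $\operatorname{span}(A)$ is spanned by finitely many members of $A$, we have $\operatorname{span}(\mathbf U)\subseteq A^\perp$ almost surely if and only if $A\subseteq A(\mathbf U)$. The largest such $A$ is $A(\mathbf U)$, and it gives the smallest $A^\perp$. ∎

### Proof of Theorem 1

Let $\mathbf Q=P_{\mathcal S_{Y|X}}$. By (1), a subspace is sufficient exactly when it contains $\operatorname{span}(\mathbf Q)$. Lemma 1, applied to $\mathbf U$ and to $\mathbf Q$, therefore shows that $\mathcal E$ and $\mathcal G$ exist, with

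$$\mathcal E=A(\mathbf U)^\perp,\qquad\mathcal G=A(\mathbf Q)^\perp.$$

Since $\mathbf U=\mathbf Q\mathbf U$ almost surely, $A(\mathbf Q)\subseteq A(\mathbf U)$. Hence $\mathcal E\subseteq\mathcal G$.

Conditions (a) and (b) are equivalent because $\mathcal E$ is the smallest conforming subspace containing $\operatorname{span}(\mathbf U)$ almost surely. Condition (c) says that $A(\mathbf U)\subseteq A(\mathbf Q)$, which gives (a). Conversely, (a) gives $\mathcal S_{Y|X}\subseteq\mathcal G=A(\mathbf U)^\perp$, which is (c).

Finally, (d) implies (b). Under (e), the subspace $\mathcal S_{Y|X}\cap A(\mathbf U)^\perp$, which contains $\operatorname{span}(\mathbf U)$ almost surely, must be all of $\mathcal S_{Y|X}$. This is (c). ∎

### Proof of Theorem 2

Let $\mathbf B_0$ be a block diagonal matrix whose columns form an orthonormal basis of $\mathcal E$. Together with $\mathbf f(\mathbf W)=\mathbf B_0^\top\mathbf U$, it makes (2) zero. Every minimizer, with $\mathbf B=\mathbf b_1\oplus\cdots\oplus\mathbf b_g$, therefore satisfies $\mathbf U=\mathbf B\mathbf f(\mathbf W)$ almost surely. The conforming subspace $\operatorname{span}(\mathbf B)$ then contains $\mathcal E$. As $\mathbf B$ has only $d=\dim\mathcal E$ columns, the two are equal. ∎

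### Proof of Proposition 1

If $\mathcal S_{Y|X}\subseteq\mathcal S_\ell$, then every subspace of $\mathcal S_{Y|X}$ is conforming. So $\mathcal G=\mathcal S_{Y|X}$, and (d) coincides with (b).

Now suppose that no $\mathcal S_\ell$ contains $\mathcal S_{Y|X}$. If $\mathcal S_{Y|X}\ne\mathcal G$, then $\mathbf U=P_{\mathcal S_{Y|X}}$ satisfies (a) but not (d). If $\mathcal S_{Y|X}=\mathcal G$, this conforming subspace contains unit vectors $\mathbf u\in\mathcal S_j$ and $\mathbf v\in\mathcal S_k$ with $j\ne k$. The subspace $\mathcal H=\mathcal G\cap\{\mathbf u+\mathbf v\}^\perp$ has codimension one in $\mathcal G$. It contains $\mathbf u-\mathbf v$ but not the component $\mathbf u$, so it is not conforming. The envelope of $\mathbf U=P_{\mathcal H}$ thus strictly contains $\mathcal H$ and lies in $\mathcal G$, so it equals $\mathcal G$. Again (a) holds and (d) fails. ∎
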